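# Minimax exponents of multi-step subsampling for composite quantile regression with heterogeneous distributed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ observations on $p$ covariates are split arbitrarily among $K\ge2$ machines, which together may transmit about $r\ge K$ observations in each of $T$ steps. We determine, up to a power of $\log n$ per step, how closely the full-data composite quantile regression estimator can be approximated in the worst case. The dimension and the quantile levels are fixed, the covariates and coefficients are bounded, and the pooled data satisfy a residual-density condition and a curvature condition. With $\kappa=r^{-1/2}(K/r)^{1/(2p+2)}$, the best error is $\kappa^T$ while $n\kappa^{T-1}$ exceeds $r$, and it is zero beyond this threshold. A stratified subsampling algorithm attains this error, and the lower bound holds for arbitrary messages. For fixed $K$, two steps recover the estimator exactly from about $n^{(2p+2)/(3p+4)}$ observations, and this exponent cannot be lowered. For fixed $K$ and $T$, we also find the minimax exponent for the pooled population coefficient under Hölder-smooth densities.

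## 1 Introduction

When a dataset is too large to move or to fit directly, the full-data estimator is often replaced by one computed from a subsample. The basic question is how much accuracy a subsample of a given size can retain.

Wang, Zhu and Ma (2018) chose the subsampling probabilities to minimize an asymptotic variance, using a pilot step followed by a sampling step. Wang and Ma (2021) did the same for quantile regression. These methods improve the constant in an error of order $r^{-1/2}$, where $r$ is the subsample size. Stratification reduces the variance further (Wang, Wang and Hu, 2026). For smooth losses, a correction by the full-data gradient gives the error $r^{-1}+n^{-1/2}$ (Su and Wang, 2024). Portnoy and Koenker (1997) compute a regression quantile exactly from a pilot sample and a reduced problem, both of size about $n^{2/3}$; see also Chernozhukov et al. (2022).

For data stored at several sites, Volgushev et al. (2019), Chen et al. (2019) and Tan et al. (2022) developed quantile regression methods for sites that resemble one another. Li and Wang (2026) gave an iterative method for heterogeneous sites. The cost of limiting the number of steps is understood for a univariate quantile, where $T$ passes need memory about $n^{1/T}$ (Munro and Paterson, 1980; Guha and McGregor, 2008). For linear programming in dimension $d$, Assadi et al. (2019) use $O(dT)$ rounds with communication about $n^{1/T}$, and they prove a lower bound of about $n^{1/(2T)}$ for $T$ rounds. We know of no published matching exponents for multi-step regression quantiles with heterogeneous sites.

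Composite quantile regression (CQR; Zou and Yuan, 2008) fits one slope at several quantile levels. Yuan, Zhou and Wang (2023) derived L-optimal probabilities and allocation sizes for CQR with distributed data, with the aim of approximating the full-data estimator. Their two-step estimator has error of order $r^{-1/2}$, and its optimality refers to one family of weighted estimators.

This paper solves their approximation problem, up to logarithmic factors, over all procedures. We work in fixed dimension and assume regularity of the pooled data only. There are three main results.

- First, a stratified subsampling algorithm multiplies the error by about $\kappa=r^{-1/2}(K/r)^{1/(2p+2)}$ in each step, and it becomes exact at an explicit threshold.
- Second, no procedure improves on the rate or on the threshold in the worst case, whatever the sites transmit.
- Third, for fixed $K$ and $T$, we determine how much smoothness of the response densities helps. The optimal exponent then grows geometrically in $T$ instead of linearly.

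Ordinary quantile regression is included as the case of one level.

Several ingredients are borrowed. Aggregating observations whose residual signs are known is due to Portnoy and Koenker (1997). The one-step exponent is that of halfspace discrepancy and jittered sampling (Beck and Chen, 1987; Alexander, 1990; Matoušek, 1995), whose distributed version was studied by Huang and Yi (2017). The induction in our lower bound follows pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020). The new difficulty is that one observation changes the score along a whole hyperplane, so subproblems placed at different parameter values interfere with each other. We use Gaussian ridge fields at $T$ scales, and bound what a message reveals about them by an entropy form of the Brascamp–Lieb inequality.

Section 2 presents the algorithm and the theorems. Section 3 evaluates the exponents, and Section 4 concludes. The proofs are in the Appendix.

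## 2 Methods

### 2.1 Model and notation

The rows $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, are partitioned among $K$ sites. The dimension $p\ge1$ and the levels $0<\tau_1<\dots<\tau_M<1$ are fixed. Write $d=p+1$ and $\ell=\log n$, and let $\|\cdot\|$ be the maximum norm.

Let $\theta=(\beta^{\mathsf T},b_1,\dots,b_M)^{\mathsf T}$ and $\tilde x_{im}=(x_i^{\mathsf T},e_m^{\mathsf T})^{\mathsf T}$, where $e_m$ is the $m$th unit vector of $\mathbb R^M$. Put $\varepsilon_{im}(\theta)=y_i-\tilde x_{im}^{\mathsf T}\theta$ and $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The CQR loss and a subgradient of it are

$$
Q(\theta)=\frac1n\sum_{i,m}\rho_{\tau_m}(\varepsilon_{im}(\theta)),\qquad 
S(\theta)=\frac1n\sum_{i,m}\{I(\varepsilon_{im}(\theta)<0)-\tau_m\}\tilde x_{im}.
$$

A dataset is called *$L$-regular* if it satisfies the following conditions.

**(A.1)** $\|x_i\|\le1$ for all $i$, and $Q$ has a minimizer $\hat\theta_F$ with $\|\hat\theta_F\|\le1$.

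**(A.2)** $\#\{i:|\varepsilon_{im}(\theta)|\le h\}\le Lnh$ for all $m$, all $\|\theta\|\le3$ and all $h\ge\ell/n$.

**(A.3)** $Q(\theta)-Q(\hat\theta_F)\ge\|\theta-\hat\theta_F\|^2/L$ whenever $L\ell/n\le\|\theta-\hat\theta_F\|\le2$.

These conditions do not involve the partition, which may even depend on the responses. They hold with high probability under the following model.

**(A.4)** The $x_i$ are nonrandom, $\|x_i\|\le1$, and $n^{-1}\sum_i(1,x_i^{\mathsf T})^{\mathsf T}(1,x_i^{\mathsf T})\succeq I/L_0$. The $y_i$ are independent with densities $f_i\le L_0$. There is $\theta_0$ with $\mathbb ES(\theta_0)=0$ and $\|\theta_0\|\le1-1/L_0$, and $f_i\ge1/L_0$ within distance $1/L_0$ of each $\tilde x_{im}^{\mathsf T}\theta_0$.

After rescaling, (A.4) covers the linear model of Yuan et al. (2023) with bounded covariates and a bounded error density. It also allows each site to have its own regression function.

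Whenever bits are counted, the covariates have at most $\lceil3\log_2n\rceil$ binary places, and the responses are rounded to that precision.

**Lemma 1.** *Assume (A.4). It is enough that the density bounds hold after averaging $f_i$ over rows with the same covariate vector. There is $L=L(p,M,L_0)$ such that, with probability tending to one uniformly, the data are $L$-regular, whether rounded or not. On the same event, every minimizer of $Q$ is within $L\{\|S(\theta_0)\|+\ell/n\}$ of $\theta_0$, where $S(\theta_0)$ is computed before rounding.*

### 2.2 Subsampling algorithm and its accuracy

For $r\ge K$ and a constant $C_0$, define

$$
\kappa=r^{-1/2}(K/r)^{1/(2d)},\qquad \delta_t=(C_0\kappa\sqrt\ell\,)^t .
$$

**Algorithm 1** (Stratified distributed subsampling). Set $\tilde\theta_0=0$ and $q=\lfloor(r/K)^{1/d}\rfloor$. In step $t=1,2,\dots$, put $\delta=\delta_{t-1}$ and $w=\lceil n\delta/r\rceil$.

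- **Stratification.** Call a pair $(i,m)$ *active* if $|\varepsilon_{im}(\tilde\theta_{t-1})|\le d\delta$. Cut each side of $[-1,1]^p\times[-d\delta,d\delta]$ into $q$ equal parts. Each site groups its active pairs by $m$ and by the cell containing $(x_i,\varepsilon_{im}(\tilde\theta_{t-1}))$. It splits each group into blocks of $w$ pairs, the last of which may be smaller.

- **Sampling.** Independently from each block $\mathcal B$, the site draws one pair $(i_{\mathcal B},m_{\mathcal B})$ uniformly and sends it with the weight $|\mathcal B|$. For each $m$ and each residual sign, it also sends the sum of $\tilde x_{im}$ over its inactive pairs. These sums determine the contribution $G$ of the inactive pairs to $S(\tilde\theta_{t-1})$.

- **Estimation.** Let $\tilde\theta_t$ minimize
$$
Q^*(\theta)=G^{\mathsf T}\theta+\frac1n\sum_{\mathcal B}|\mathcal B|\,\rho_{\tau_{m_{\mathcal B}}}(\varepsilon_{i_{\mathcal B}m_{\mathcal B}}(\theta))
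$$
over $\|\theta-\tilde\theta_{t-1}\|\le\delta$. Stop if $w=1$.

Each step needs one scan of the data and one linear program. No density is estimated.

**Theorem 1.** *There are constants $C_0,C,n_0$, depending only on $p,M,L$, with the following property. Let $n\ge n_0$ and $r\ge\max(K,\ell^2)$, and take any partition of any $L$-regular dataset. Then, with probability at least $1-1/n$:*

1. *each step of Algorithm 1 transmits at most $Cr$ sampled rows and $2KM$ sums;*
2. *$\|\tilde\theta_t-\hat\theta_F\|\le(C_0\kappa\sqrt\ell)^t$ for every $t$ with $n\delta_{t-1}>r$;*
3. *at the first $t$ with $n\delta_{t-1}\le r$, the estimate $\tilde\theta_t$ is an exact minimizer of $Q$.*

### 2.3 Optimality of the subsampling strategy

A *$T$-step procedure with budget $r$* works as follows. In each step, every site sends a binary string to a center that holds no data. The string may depend on the site's data, on a shared random seed, and on all strings sent in earlier steps. The strings of one step may have total length at most $r\ell^2$; a run that exceeds this length counts as having infinite error. After step $T$, the center announces an estimate.

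Computation and broadcasting are free, and the strings need not describe observations. Algorithm 1 uses $O(r\ell)$ bits per step, so it is such a procedure for large $n$.

**Theorem 2.** *There are constants $L,a,n_0$, depending only on $p$ and the quantile levels, with the following property. Let $n\ge n_0$, $2\le K\le r$ and $T\ge1$, and suppose that*

$$
n(\kappa\ell^{-a})^{T-1}\ge r\ell^{a}. \tag{1}
$$

*For every $T$-step procedure with budget $r$, there is an $L$-regular dataset, with site sizes differing by at most one, on which the following holds with probability at least $0.9$. The estimate of the first slope $\beta_1$ differs from the first slope of every minimizer of $Q$ by at least $(\kappa\ell^{-a})^T$.*

Both $K$ and $T$ may grow with $n$. Up to a power of $\ell$ per step, Theorems 1 and 2 give

$$
\text{minimax error}\ \approx\ 
\begin{cases}\kappa^T,& n\kappa^{T-1}\gg r,\\ 0,& n\kappa^{T-1}\ll r.\end{cases}
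$$

**Corollary 1.** *Fix $T$ and a sufficiently large $L$, and let $2\le K\le n$. Consider budgets $r\ge K$ and procedures that succeed with probability at least $1/2$ on every partition of every $L$-regular dataset. Up to powers of $\ell$, the smallest budget is*

$$
\max\Big\{K,\ (n^{d/T}K)^{1/(d+1)}\Big\}
$$

*for coming within $n^{-1/2}$ of $\hat\theta_F$, and it is*

$$
\max\Big\{K,\ (n^{2d}K^{T-1})^{1/\{(d+1)T+d-1\}}\Big\}
$$

*for finding an exact minimizer of $Q$.*

### 2.4 Two-step algorithm

For $T=2$ and fixed $K$, Algorithm 1 has error $O(r^{-1-1/d}\log n)$ unless it is already exact. Under (A.4), it therefore differs from $\hat\theta_F$ by $o_p(n^{-1/2})$ once

$$
r\gg(\sqrt n\log n)^{d/(d+1)} .
$$

Thus a subsample of size $o(\sqrt n)$, together with the transmitted sums, retains the full-data limiting distribution for every partition.

Exact recovery needs about $n^{2d/(3d+1)}$ rows. The Portnoy–Koenker exponent $2/3$ can therefore be improved in every dimension. For two-step procedures, however, no smaller exponent works in all dimensions.

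### 2.5 Smooth densities

Conditions (A.1)–(A.4) involve no smoothness. Newton-type methods exploit smoothness, so it is natural to ask how much it can help.

**(A.5)** For some $s>0$, each $f_i$ has $\lceil s\rceil-1$ derivatives bounded by $L_0$. The last of them is Hölder continuous of order $s+1-\lceil s\rceil$ with constant $L_0$.

Define

$$
\alpha=\Big(\frac12+\frac{2s+1}{2d}\Big)\sum_{t=0}^{T-1}(1+s)^t,\qquad R=n^{-1/2}+r^{-\alpha}.
$$

**Theorem 3.** *Fix $s>0$, $K\ge2$, $T\ge1$ and a sufficiently large $L_0$. There is a constant $a$ such that the following statements hold for all large $n$ and all $r\ge K$.*

1. *Some $T$-step procedure with budget $r$ estimates $\theta_0$ within $\ell^aR$ with probability tending to one. This holds uniformly over fixed partitions and over models satisfying (A.4) and (A.5).*
2. *Every $T$-step procedure with budget $r$ has error at least $\ell^{-a}R$, with probability at least $1/3$, for some such model and partition.*

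The procedure in part 1 uses a codebook instead of a subsample, and we do not claim that it is computationally efficient. For $T=1$ and integer $s$, the exponent is the entropy exponent of shallow networks found by Siegel and Xu (2024). Our codebook uses their idea of local polynomial approximation followed by sampling of the remainder.

## 3 Numerical values of the exponents

Table 1 evaluates the formulas above; it does not report simulations. The values $p=3$ and $p=5$ are those of the airline example and the main simulations in Yuan et al. (2023).

**Table 1.** Optimal orders for fixed $K\ge2$, omitting logarithmic factors.

| | $p=1$ | $p=3$ | $p=5$ |
|---|---|---|---|
| Two-step error, below the exactness threshold | $r^{-3/2}$ | $r^{-5/4}$ | $r^{-7/6}$ |
| Two-step budget for error $n^{-1/2}$ | $n^{1/3}$ | $n^{2/5}$ | $n^{3/7}$ |
| Two-step budget for exact recovery | $n^{4/7}$ | $n^{8/13}$ | $n^{12/19}$ |
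| Three-step budget for exact recovery | $n^{2/5}$ | $n^{4/9}$ | $n^{6/13}$ |
| Two-step term $r^{-\alpha}$, Lipschitz densities | $r^{-15/4}$ | $r^{-21/8}$ | $r^{-9/4}$ |

## 4 Conclusion

For regular data in fixed dimension, we have determined how the number of steps, the number of sites and the transmitted sample size govern the accuracy of distributed CQR. Stratified subsampling near the current fit is optimal among all procedures, up to a power of $\log n$ per step.

The lower bounds use sites with different response distributions, and they make no claim about identically distributed sites. Growing dimension, the exact logarithmic factors, and Theorem 3 with growing $K$ are not treated here.

## Appendix

Throughout, $n$ is large. The positive constants $c,C$ depend only on the quantities held fixed in the statement being proved. We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure on the space in question.

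### Proof of Lemma 1

Let $\theta,\theta'$ lie within $1/(dL_0)$ of $\theta_0$. Put $\Delta=\theta-\theta'$ and

$$
W(\theta,\theta')=Q(\theta)+Q(\theta')-2Q\{(\theta+\theta')/2\}.
$$

The pair $(i,m)$ contributes to $nW$ the distance from $y_i$ to the complement of the interval between $\tilde x_{im}^{\mathsf T}\theta$ and $\tilde x_{im}^{\mathsf T}\theta'$. Hence $nW$ is a sum of $n$ independent variables in $[0,Md\|\Delta\|]$, and

$$
\mathbb EW\ge\frac1{4L_0n}\sum_{i,m}(\tilde x_{im}^{\mathsf T}\Delta)^2\ge c\|\Delta\|^2 .
$$

Chernoff's inequality gives $P(W\le\mathbb EW/2)\le e^{-cn\|\Delta\|}$. Take a union bound over a grid of mesh $n^{-3}$. Moving to the grid, or rounding the responses, changes $W$ by $O(n^{-3})$. So, with probability tending to one, $W\ge c\|\Delta\|^2$ for all such pairs with $\|\Delta\|\ge C\ell/n$.

By the subgradient inequality at $\theta_0$,

$$
Q(\theta)-Q(\theta_0)\ge W(\theta,\theta_0)+S(\theta_0)^{\mathsf T}(\theta-\theta_0)-O(n^{-3}).
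$$

The right side is positive when $\|\theta-\theta_0\|=C\{\|S(\theta_0)\|+\ell/n\}$. This radius is $o_p(1)$, since $\mathbb E|S(\theta_0)|^2\le C/n$. Convexity now gives the asserted bound on the minimizers, and hence (A.1).

Next, $Q(\theta)-Q(\hat\theta_F)\ge W(\theta,\hat\theta_F)$. This proves (A.3) up to a fixed radius, and convexity extends it to radius 2 with a larger $L$.

Finally, the count in (A.2), with $2h$ in place of $h$, has mean at most $4L_0nh$. Chernoff's inequality and a union bound over a grid of $\theta$ and dyadic $h\le1$ give (A.2); the case $h>1$ is trivial. Densities entered only through expectations of sums over rows, so the averaged bounds suffice. ∎

### Proof of Theorem 1

Since $\kappa\le1/\ell$, we have $\delta_t\le2^{-t}$, so there are $O(\ell)$ steps. Suppose inductively that $\|\tilde\theta_{t-1}-\hat\theta_F\|\le\delta=\delta_{t-1}$. This holds for $t=1$ by (A.1).

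Let $B$ be the box over which $Q^*$ is minimized. It contains $\hat\theta_F$, and its points satisfy $\|\theta-\hat\theta_F\|\le2$ and $\|\theta\|\le3$. By (A.2), at most $C(n\delta+\ell)$ pairs are active. The number of blocks is therefore at most

$$
KMq^d+C(n\delta+\ell)/w\le Cr.
$$

Inactive residuals keep their signs on $B$. If $n\delta\le r$, then $w=1$ and $Q^*-Q$ is constant on $B$. In that case $\tilde\theta_t$ minimizes $Q$.

Now let $n\delta>r$, so that $w\le2n\delta/r$. Let $S^*$ be the subgradient of $Q^*$ defined in the same way as $S$, and fix $\theta\in B$. Given the earlier steps, $\mathbb ES^*(\theta)=S(\theta)$.

Within a block, the vectors $\tilde x_{im}$ differ by at most $2/q$, and the residuals $\varepsilon_{im}(\theta)$ differ by at most $4d\delta/q$. Call a block *split* if $I(\varepsilon_{im}(\theta)<0)$ is not constant on it. Every pair in a split block has $|\varepsilon_{im}(\theta)|\le4d\delta/q$. Since $n\delta/q\ge\sqrt r\ge\ell$, (A.2) shows that the split blocks contain at most $Cn\delta/q$ pairs.

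Each coordinate of a block's contribution to $S^*(\theta)$ has range at most $2|\mathcal B|/n$ if the block is split, and at most $2|\mathcal B|/(nq)$ otherwise. The squared ranges sum to at most

$$
\frac{Cw}{n^2}\Big(\frac{n\delta}q+\frac{n\delta}{q^2}\Big)\le\frac{C\delta^2}{rq}\le C\delta^2\kappa^2 .
$$

The difference $S^*-S$ depends on $\theta$ only through the signs of $nM$ affine functions on $\mathbb R^{p+M}$. There are polynomially many sign patterns. By Hoeffding's inequality, $\sup_B\|S^*-S\|\le C\delta\kappa\sqrt\ell$ with probability at least $1-n^{-2}$.

Integrate this bound along the segment from $\hat\theta_F$ to $\tilde\theta_t$, and use $Q^*(\tilde\theta_t)\le Q^*(\hat\theta_F)$. This gives

$$
Q(\tilde\theta_t)-Q(\hat\theta_F)\le C\delta\kappa\sqrt\ell\,\|\tilde\theta_t-\hat\theta_F\| .
$$

By (A.3), $\|\tilde\theta_t-\hat\theta_F\|\le\max(L\ell/n,\ C\delta\kappa\sqrt\ell)$. Moreover, $n\delta\kappa\sqrt\ell\ge r^{1/4}\sqrt\ell\ge\ell$. The maximum is therefore at most $\delta_t$ when $C_0$ is large. A union bound over the steps completes the proof. ∎

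### Proof of Theorem 2

Steps 1–4 are written for a general $s\ge0$, because Theorem 3 also uses them. Theorem 2 needs $s=0$. Put

$$
\lambda=\lceil3(1+s)\rceil,\quad D=2(\lambda+1)^d,\quad a_1=D/2+d,\quad a_0=2a_1+7 .
$$

In this proof, $q$ is the smallest power of two with $Kq^d\ge r\ell^{a_0}$. Write $J=q^p$ and $N=q^d$, so that $N\ge\ell^{a_0}$. Steps 1–4 assume that $KN\le n$ and $T\le\ell$.

**Step 1: random response distributions.**

For $j\in\{1,\dots,q\}^p$, let $z_j=(1,j^{\mathsf T}/q)^{\mathsf T}$. Site $k$ has $n_{kj}$ rows with covariate $j/q$. Here $n_{kj}$ is $n/(KJ)$ rounded up or down, in such a way that the site sizes differ by at most one. The matrices

$$
\Sigma=\frac1J\sum_jz_jz_j^{\mathsf T},\qquad E_n=\frac1n\sum_{i,m}\tilde x_{im}\tilde x_{im}^{\mathsf T}
$$

have eigenvalues in $[c,C]$.

Choose two disjoint groups of $K'=\lfloor K/2\rfloor$ sites. Let $\mathcal K_t$ be the first group for even $t$ and the second for odd $t$. Define the scales

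$$
\eta_0=\frac1\ell,\qquad h_t=\frac{\eta_{t-1}}q,\qquad \eta_t=\frac{h_t^{1+s}}{\ell^2\sqrt{K'J}},\qquad\omega_t=\frac{\eta_t}{h_t}.
$$

For $t\ge1$ they satisfy

$$
\omega_t\le\ell^{-2}J^{-1/2}\le\ell^{-2}q^{-1/2},\qquad \eta_{t+1}=\eta_t(\omega_t/q)^{1+s}. \tag{2}
$$

We use the following independent random variables, arranged in *layers*.

- Layer 0 is a vector $U$, uniform on $[-\eta_0,\eta_0]^d$.
- Layer $t\in\{1,\dots,T\}$ consists of standard Gaussian vectors $g_{kt}\in\mathbb C^N=\mathbb R^{2N}$, one for each $k\in\mathcal K_t$. Their coordinates are indexed by $(j,l)$ with $q<l\le2q$.

Set $H_{kjt}=0$ for $k\notin\mathcal K_t$. Otherwise set

$$
H_{kj0}(y)=z_j^{\mathsf T}U,\qquad 
H_{kjt}(y)=\frac{h_t^{1+s}}{\ell^2\sqrt q}\sum_l\operatorname{Re}\{g_{kt}(j,l)e^{\mathrm ily/\eta_{t-1}}\}.
$$

Fix a distribution function $F_0$ with a smooth, compactly supported density, such that $F_0(y)=y$ on $[\tau_1/2,(1+\tau_M)/2]$. Fix a smooth function $\chi$ supported in that interval, equal to 1 near $\tau_1$ and to 0 near the other $\tau_m$. The response distribution at site $k$ and covariate $j/q$ is

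$$
F_{kj}(y)=F_0(y)+\chi(y)\frac{n}{K'Jn_{kj}}\sum_{t=0}^TH_{kjt}(y).
$$

If this is not a distribution function, the site uses $F_0$ instead. Responses will be generated from the $F_{kj}$ by auxiliary uniform variables that are independent of the layers.

Define $A_t(u)=(K'J)^{-1}\sum_{k,j}z_jH_{kjt}(z_j^{\mathsf T}u)$ for $u\in\mathbb R^d$. Then $A_0=\Sigma U$, and for $t\ge1$,

$$
A_t(u)=\eta_t\,Y\Big(\frac1{\sqrt{K'}}\sum_{k\in\mathcal K_t}g_{kt},\ \frac u{\eta_{t-1}}\Big),\qquad 
Y(g,v)=\frac1{\sqrt N}\sum_{j,l}z_j\operatorname{Re}\{g(j,l)e^{\mathrm ilz_j^{\mathsf T}v}\}.
$$

Let $\Omega_t$ be the event that, for all $k,j$ and all orders $0\le\zeta\le\lambda$,

$$
\sup_y|H_{kjt}^{(\zeta)}(y)|\le C\ell^{-3/2}h_t^{1+s-\zeta},\qquad 
\sup_u|\nabla^\zeta A_t(u)|\le C\sqrt\ell\,\eta_th_t^{-\zeta}. \tag{3}
$$

At a fixed point, each derivative is Gaussian, with standard deviation at most a constant times the stated bound divided by $\sqrt\ell$. The functions have period $2\pi q\eta_{t-1}$ in each variable. Take a net of polynomial size, and control the values between net points by $\max|g_{kt}(j,l)|\le n$. This shows that $P(\Omega_t^c)\le1/n$ for large $C$.

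On $\Omega=\bigcap_t\Omega_t$, the function $F_{kj}-F_0$ has $C^1$ norm $O(\ell^{-1/2})$. For $s>0$, interpolation in (3) gives the same bound on its Hölder norm of order $1+s$. In particular, every $F_{kj}$ is then a distribution function.

Let $\vartheta=(0,\tau_1,\dots,\tau_M)$, and let $\iota$ map $(b,\beta)\in\mathbb R^d$ to $(\beta,be_1)\in\mathbb R^{p+M}$. On $\Omega$, the expected score given the layers equals

$$
E_n(\theta-\vartheta)+\iota\sum_{t=0}^TA_t(\iota^{\mathsf T}\theta)
$$

in a fixed neighborhood of $\vartheta$. Put $\Gamma=\iota^{\mathsf T}E_n^{-1}\iota$, which has eigenvalues in $[c,C]$, and

$$
\Phi_t(u)=\iota^{\mathsf T}\vartheta-\Gamma\sum_{t'=0}^tA_{t'}(u).
$$

On $\Omega_1\cap\dots\cap\Omega_t$, the map $\Phi_t$ has Lipschitz constant $o(1)$, by (2) and (3). Let $u_t$ be its fixed point. On $\Omega$, the expected score vanishes at

$$
\theta_0=\vartheta-E_n^{-1}\iota\sum_tA_t(u_T)=\vartheta+o(1),
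$$

and $\iota^{\mathsf T}\theta_0=u_T$. Thus, on $\Omega$, the distributions $F_{kj}$ satisfy (A.4) with a constant $L_0$. They also satisfy (A.5) if $s>0$.

**Step 2: a sequence of pointers.**

We construct points $v_{t+1}$ close to $u_t$ that depend on layer $t$ through only $D$ numbers.

Consider the polynomials in $(j,l)$ of degree at most $\lambda$ in each variable. Let $\psi_1,\dots,\psi_{D/2}$ be a real orthonormal basis of them in $\mathbb C^N$. For polynomials of bounded degree, the maximum and the root mean square over a fine product grid are equivalent. Hence $|\psi_b(j,l)|\le CN^{-1/2}$. Define

$$
\Pi_vg=\Big(\sum_{j,l}\psi_b(j,l)g(j,l)e^{\mathrm ilz_j^{\mathsf T}v}\Big)_{b\le D/2}\in\mathbb C^{D/2}=\mathbb R^D .
$$

This map has orthonormal rows.

For a multi-index $\zeta$ with $|\zeta|<\lambda$, the coordinates of $N^{-1/2}z_j(\mathrm ilz_j/q)^\zeta$ lie in the complex span of the $\psi_b$ and have bounded norm. Therefore

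$$
q^{-|\zeta|}\partial^\zeta Y(g,v)=\Lambda_\zeta\Pi_vg
$$

for real matrices $\Lambda_\zeta$ of bounded norm that do not depend on $v$. Comparing covariances gives $\Lambda_0\Lambda_0^{\mathsf T}=\Sigma$.

Set $v_0=\iota^{\mathsf T}\vartheta$ and $v_1=u_0=v_0-\Gamma\Sigma U$. Write $B_t$ for the closed Euclidean ball of radius $\ell\eta_t$ about $v_t$. Suppose that $t\ge1$ and that $v_t$ has been defined from the layers below $t$. Put

$$
\xi_{kt}=\Pi_{v_t/\eta_{t-1}}g_{kt},\qquad \xi_t=\frac1{\sqrt{K'}}\sum_{k\in\mathcal K_t}\xi_{kt}.
$$

Then $\xi_t$ is standard Gaussian. The Taylor polynomial of $A_t$ at $v_t$ of degree $\lambda-1$ is $P_t(\cdot\,;\xi_t)$, where

$$
P_t(u;\xi)=\eta_t\sum_{|\zeta|<\lambda}\frac1{\zeta!}\Big(\frac{u-v_t}{h_t}\Big)^\zeta\Lambda_\zeta\xi .
$$

Let $\mathcal E_t$ be the event that $\Omega_1,\dots,\Omega_{t-1}$ hold and $|v_t-u_{t-1}|\le\eta_t$. It depends only on the layers below $t$.

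On $\mathcal E_t$, and for $|\xi|\le\sqrt\ell$, the map $\Phi_{t-1}-\Gamma P_t(\cdot\,;\xi)$ has Lipschitz constant $o(1)$ on $B_t$. It moves $v_t$ by at most $C\sqrt\ell\,\eta_t$. So it has a unique fixed point $\Psi_t(\xi)\in B_t$. Define $v_{t+1}=\Psi_t(\xi_t)$ if $\mathcal E_t$ holds and $|\xi_t|\le\sqrt\ell$. Otherwise define $v_{t+1}=v_t$.

In the first case, if $\Omega_t$ also holds, Taylor's theorem and the contraction property of $\Phi_t$ give

$$
|v_{t+1}-u_t|\le C\sqrt\ell\,\eta_t(\ell\omega_t)^\lambda\le\eta_{t+1}.
$$

The last inequality follows from (2), because $(\ell\omega_t)^3\le\omega_t/(\ell q)$. Since $\mathcal E_1$ always holds, we obtain

$$
P\big(\mathcal E_1,\dots,\mathcal E_{T+1}\text{ hold and }|\xi_t|\le\sqrt\ell\text{ for all }t\le T\big)\to1. \tag{4}
$$

We also need a volume bound. On $\mathcal E_t$, for every Borel set $V\subset\mathbb R^d$,

$$
\operatorname{vol}\{\xi:|\xi|\le\sqrt\ell,\ \Psi_t(\xi)\in V\}\le C\ell^{D/2}\eta_t^{-d}\operatorname{vol}(V\cap B_t). \tag{5}
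$$

To prove it, let $\xi-\xi'$ be orthogonal to $\ker\Lambda_0$. For $u\in B_t$,

$$
|P_t(u;\xi)-P_t(u;\xi')|\ge\eta_t(c-C\ell\omega_t)|\xi-\xi'|.
$$

Subtracting the two fixed-point equations gives $|\Psi_t(\xi)-\Psi_t(\xi')|\ge c\eta_t|\xi-\xi'|$. So, on each $d$-dimensional slice orthogonal to $\ker\Lambda_0$, the inverse of $\Psi_t$ is $C/\eta_t$-Lipschitz. Fubini's theorem yields (5).

**Step 3: two lemmas.**

The first lemma says that limited information about a field gives very little information about it near a random point. Its proof uses the semigroup argument for entropy inequalities of Carlen, Lieb and Loss (2004); see also Carlen and Cordero-Erausquin (2009). KL denotes Kullback–Leibler divergence.

**Lemma 2.** *Let $\nu$ be a law on $\mathbb C^N$ with bounded density relative to $\gamma$. Let $X$ be Gaussian on $\mathbb R^d$, with any mean and covariance $\sigma^2I$, where $\sigma\ge1$. Then*

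$$
\mathbb E\,\mathrm{KL}(\Pi_X\nu\,\|\,\gamma)\le\frac CN\,\mathrm{KL}(\nu\,\|\,\gamma),
$$

*where $\Pi_v\nu$ is the image of $\nu$ under $\Pi_v$.*

*Proof.* The $N$ frequencies $f=lz_j$ are at mutual distance at least 1. Hence $\sup_f\sum_{f'}e^{-|f-f'|^2/2}\le C$. For $g\in\mathbb C^N$, it follows that

$$
\mathbb E|\Pi_Xg|^2\le\frac CN\sum_{f,f'}|g(f)||g(f')|e^{-|f-f'|^2/2}\le\frac CN|g|^2 . \tag{6}
$$

Let $\varphi_u$ be the density of $\nu$ relative to $\gamma$ after running the Ornstein–Uhlenbeck semigroup for time $u$. De Bruijn's identity states that

$$
\mathrm{KL}(\nu\|\gamma)=\int_0^\infty\!\!\int\frac{|\nabla\varphi_u|^2}{\varphi_u}\,d\gamma\,du .
$$

The semigroup commutes with taking the marginal under $\Pi_v$. The marginal density is $\mathbb E_\gamma(\varphi_u\mid\Pi_v)$, and its gradient is $\mathbb E_\gamma(\Pi_v\nabla\varphi_u\mid\Pi_v)$. The same identity and the Cauchy–Schwarz inequality give

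$$
\mathrm{KL}(\Pi_v\nu\|\gamma)\le\int_0^\infty\!\!\int\frac{|\Pi_v\nabla\varphi_u|^2}{\varphi_u}\,d\gamma\,du .
$$

Average over $v=X$ and apply (6). ∎

The second lemma is a special case of known bounds for densities of sums (Bobkov and Chistyakov, 2014).

**Lemma 3.** *Let $X_1,\dots,X_m\in\mathbb R^D$ be independent, with densities at most 3 relative to $\gamma$. Then $m^{-1/2}\sum_iX_i$ has Lebesgue density at most $C$.*

*Proof.* The case $m=1$ is clear. The characteristic function of $X_i$ satisfies $|\phi_i(w)|=\mathbb E\cos(w^{\mathsf T}X_i-b)$ for some $b$. For small $c$, the set

$$
\{x:1-\cos(w^{\mathsf T}x-b)\le2c\min(|w|^2,1)\}
$$

has Gaussian measure at most $1/6$, uniformly in $w\ne0$ and $b$. So $X_i$ lies in it with probability at most $1/2$, and $|\phi_i(w)|\le\exp\{-c\min(|w|^2,1)\}$.

Plancherel's theorem gives $\int|\phi_1\phi_2|\le C$. By Fourier inversion, the density of $\sum_iX_i$ is at most

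$$
C\int_{|w|\le1}e^{-cm|w|^2}dw+Ce^{-c(m-2)}\le Cm^{-D/2}.
$$

Rescaling proves the lemma. ∎

**Step 4: the last pointer stays unknown.**

Fix the shared seed and the auxiliary uniform variables. A site's data are then a function of its own Gaussian vectors, and also of $U$ if the site is in $\mathcal K_0$.

List the messages in order of steps, putting those of $\mathcal K_t$ first within step $t$. If a message would exceed the budget, replace it by a stop symbol and end the list. This affects only runs that have already failed.

Let $Z_t$ be the list up to and including the step-$t$ messages of $\mathcal K_t$. Let $Z_0$ be empty, and let $Z_{T+1}$ be the whole list. For $0\le t\le T$, no site of $\mathcal K_t$ speaks between the end of $Z_t$ and the end of $Z_{t+1}$. Define

$$
\mathcal F_t=\sigma(Z_t,\text{ layers below }t),\qquad\mathcal H_t=\sigma(Z_{t+1},\text{ layers below }t).
$$

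For $t\ge1$ and $k\in\mathcal K_t$, let $\nu_{kt}$ and $\mu_{kt}$ be the conditional laws of $g_{kt}$ and $\xi_{kt}$ given $\mathcal F_t$. Thus $\mu_{kt}=\Pi_{v_t/\eta_{t-1}}\nu_{kt}$.

Given $U$, the inputs that produce a given list form a product set, with one factor per site. A site's factor changes only when that site speaks. In particular, each $\nu_{kt}$ has a bounded density almost surely. We use three further consequences.

(i) For $t\ge1$, given $\mathcal H_t$, the $\xi_{kt}$ are independent with laws $\mu_{kt}$. Also, $U$ is independent of $\mathcal H_0$.

(ii) For $k\in\mathcal K_{t+1}$, the law $\nu_{k,t+1}$ is $\mathcal H_t$-measurable, because site $k$ holds no variable of layer $t$.

(iii) The $g_{kt}$ are independent both unconditionally and given $\mathcal F_t$. So the sum below is the mutual information between layer $t$ and $Z_t$, given the lower layers. It is at most the logarithm of the number of possible lists:

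$$
\sum_{k\in\mathcal K_t}\mathbb E\,\mathrm{KL}(\nu_{kt}\|\gamma)\le CT(r\ell^2+K)\le Cr\ell^3 .
$$

Let $\epsilon_{kt}$ be the total variation distance between $\mu_{kt}$ and $\gamma$. Call site $k\in\mathcal K_t$ *good* at layer $t$ if

$$
\epsilon_{kt}\le1/8\quad\text{and}\quad(d\mu_{kt}/d\gamma)(\xi_{kt})\le2.
$$

We have $\mu_{kt}(d\mu_{kt}/d\gamma>2)\le2\epsilon_{kt}$. Hence, given $\mathcal F_t$, the site is bad with probability at most $10\epsilon_{kt}$. Conditionally on its being good, $\xi_{kt}$ has density at most 3 relative to $\gamma$.

Let $G_0$ be the sure event. For $t\ge1$, let $G_t$ be the event that $\mathcal E_t$ holds, $|\xi_t|\le\sqrt\ell$, and at least half of $\mathcal K_t$ is good. Note that $G_t\in\mathcal F_{t+1}$. We claim that, for $0\le t\le T$,

$$
P(G_t,\ v_{t+1}\in V\mid\mathcal H_t)\le C\ell^{D/2}\eta_t^{-d}\operatorname{vol}(V\cap B_t). \tag{7}
$$

For $t=0$, this follows from (i) and the uniform law of $U$. For $t\ge1$, condition also on the set of good sites and on the $\xi_{kt}$ of the bad sites. If at least half are good, then (i) and Lemma 3 show that $\xi_t$ has density at most $C$. Now (5) gives (7).

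The measure on the right of (7) is at most $C\ell^{a_1}$ times the Gaussian law with mean $v_t$ and covariance $\ell^2\eta_t^2I$. By (ii), we may apply Lemma 2 conditionally on $\mathcal H_t$, with $\sigma=\ell$. Together with (iii), this gives, for $t<T$,

$$
\frac1{K'}\sum_{k\in\mathcal K_{t+1}}\mathbb E\{I(G_t)\,\mathrm{KL}(\mu_{k,t+1}\|\gamma)\}\le\frac{Cr\ell^{a_1+3}}{K'N}\le C\ell^{-4}.
$$

By the inequalities of Pinsker and Jensen, the average of $\mathbb E\{I(G_t)\epsilon_{k,t+1}\}$ is at most $C\ell^{-2}$. By Markov's inequality, the probability that $G_t$ holds and more than half of $\mathcal K_{t+1}$ is bad is at most $C\ell^{-2}$. Sum over $t<T\le\ell$ and use (4). This proves that $P(G_T)\to1$.

The announced slope $\tilde\beta_1$ is $\mathcal H_T$-measurable. Apply (7) with $t=T$ to the slab of points whose $\beta_1$ coordinate is within $2\ell^{-a_1}\eta_T$ of $\tilde\beta_1$. The resulting probability is at most $C/\ell$.

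On $\mathcal E_{T+1}$, (2) gives

$$
|v_{T+1}-u_T|\le\eta_{T+1}\le N^{-1/2}\eta_T\le\ell^{-a_1}\eta_T.
$$

Write $\beta_{01}$ for the first slope of $\theta_0$. We conclude that

$$
P\big(\Omega\text{ holds and }|\tilde\beta_1-\beta_{01}|\ge\ell^{-a_1}\eta_T\big)\to1. \tag{8}
$$

The convergence is uniform over procedures and over the variables that were fixed.

**Step 5: from distributions to datasets.**

Take $s=0$ and $a=a_0+a_1+5$. Since $KN\le2^dr\ell^{a_0}$, condition (1) implies $KN\le n$ and $T\le\ell$. Also,

$$
\eta_t/\eta_{t-1}=\ell^{-2}(K'Nq)^{-1/2}\ge\kappa\ell^{-a_0-3}. \tag{9}
$$

Hence (1) gives $n\eta_{T-1}\ge r\ell^{a-1}$, and so

$$
n\eta_T\ge c\,\ell^{a-a_0-3}\sqrt{KJ}=c\,\ell^{a_1+2}\sqrt{KJ}. \tag{10}
$$

At site $k$ and covariate $j/q$, take the responses

$$
F_{kj}^{-1}\{(i-V_{kji})/n_{kj}\},\qquad i=1,\dots,n_{kj},
$$

where the $V_{kji}$ are independent and uniform on $(0,1)$. Then round them.

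Given the layers, these responses are independent, and their average law before rounding is $F_{kj}$. So Lemma 1 applies on $\Omega$. At a fixed threshold, at most one response for each $(k,j)$ has a nondeterministic indicator. Hence the conditional expectation of $|S(\theta_0)|^2$ is at most $CKJ/n^2$.

With probability tending to one, the data are therefore $L$-regular, and every minimizer of $Q$ is within $C\ell\sqrt{KJ}/n$ of $\theta_0$. By (10), this distance is at most $\ell^{-a_1}\eta_T/2$. By (8) and (9), the error relative to every minimizer is then at least

$$
\ell^{-a_1}\eta_T/2\ge(\kappa\ell^{-a})^T
$$

with probability tending to one. Averaging over the random dataset yields a fixed $L$-regular dataset with the required property. ∎

### Proof of Corollary 1

The two expressions solve $\kappa^T=n^{-1/2}$ and $n\kappa^{T-1}=r$, respectively. Sufficiency follows from Theorem 1, and necessity from Theorem 2.

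For the first expression, we must also check (1). Since $r\le\kappa^{-2}$, we have $n\kappa^{T-1}/r\ge n\kappa^{2T}$. So (1) holds whenever $\kappa^T$ exceeds $n^{-1/2}$ by a large enough power of $\ell$. ∎

### Proof of Theorem 3

**Lower bound.** Suppose first that $r^{-\alpha}\le n^{-1/2}$. Take two linear models with Gaussian errors of small fixed variance, whose first slopes differ by $c/\sqrt n$. For small $c$, their total variation distance is at most $1/3$. The claim follows, even for estimators that see all the data.

Otherwise $r\le n^{d/(d+1)}$, so Steps 1–4 apply. Generate the responses as $F_{kj}^{-1}(V_{kji})$. On $\Omega$, the model satisfies (A.4) and (A.5). The scales obey

$$
\eta_t=\ell^{-2}K'^{-1/2}\,\eta_{t-1}^{1+s}\,q^{-(d+1+2s)/2},
$$

so $\eta_T\ge\ell^{-C}r^{-\alpha}$. The claim follows from (8) by averaging over the layers.

**Upper bound.** We may assume that $r\le n$. Put $q=\max\{1,\lfloor(r/\ell)^{1/d}\rfloor\}$, and let $\mathcal G$ be the grid $n^{-1}\mathbb Z^{p+M}\cap[-1,1]^{p+M}$.

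Let $S_k$ be the contribution of site $k$ to $S$, and let $\bar S_k$ be its expectation before rounding. By Hoeffding's inequality, with probability tending to one,

$$
\max_k\max_{\mathcal G}\|S_k-\bar S_k\|\le C\sqrt{\ell/n}. \tag{11}
$$

Let $B$ be a box with center $\tilde\theta\in\mathcal G$ and radius $\delta\le2$. We construct a codebook, not depending on the model, whose words have $Cq^d\ell(1+\log q)$ bits. It approximates every possible $\bar S_k$ on $B\cap\mathcal G$ within

$$
C\sqrt\ell\,(\delta/q)^{1+s}q^{-p/2}+1/n . \tag{12}
$$

Treat each $m$ separately, and write $\theta=\tilde\theta+\delta u$. Let $F_i$ be the distribution function of $y_i$. Row $i$ contributes $\phi_i(\tilde x_{im}^{\mathsf T}u)\tilde x_{im}$ to $n\bar S_k$, where

$$
\phi_i(v)=F_i(\tilde x_{im}^{\mathsf T}\tilde\theta+\delta v)-\tau_m,\qquad|v|\le d.
$$

For $j\ge0$, cut $[-d,d]$ into $2^jq$ equal intervals. Define $g_i^{(j)}(u)$ from this contribution by replacing $\phi_i$ with its Taylor polynomial of degree $\lceil s\rceil$ at the midpoint of the interval containing $\tilde x_{im}^{\mathsf T}u$. The error is at most $C(2^{-j}\delta/q)^{1+s}$.

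Define $g_i^{(-1)}$ like $g_i^{(0)}$, except for the choice of interval. For that choice, replace $x_i$ by the center of its cell in a grid of side $2/q$. The error is still at most $C(\delta/q)^{1+s}$. For each of the $q^p$ cells, the sum of the $g_i^{(-1)}$ is a polynomial in $u$ on each of $q$ slabs. Hence $Cq^d$ coefficients describe $n^{-1}\sum_ig_i^{(-1)}$.

For each $j\ge0$ with $2^j\le q^p$, approximate the site's average of $g_i^{(j)}-g_i^{(j-1)}$ by the average over $\lceil2^{-j}q^p\rceil$ independently sampled rows. A sampled term is described by $x_i$ and $C2^jq$ coefficients, so each $j$ needs $Cq^d$ numbers. By Hoeffding's inequality and a union bound over $\mathcal G$, some sample has error at most

$$
C\sqrt\ell\,(\delta/q)^{1+s}q^{-p/2}\,2^{-j(s+1/2)}.
$$

These errors are summable in $j$. The remainder after the last $j$ is at most $C(\delta/q)^{1+s}q^{-p}$. All coefficients are bounded, so rounding them to $O(\ell)$ bits proves (12).

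The procedure starts from $\tilde\theta=0$ and radius $\delta_0=2$. In each step, every site sends the codeword closest to $S_k$ on $B\cap\mathcal G$. This respects the budget. The center moves to the point of $B\cap\mathcal G$ where the sum of the codewords has the smallest norm.

By (A.4), for $\|\theta\|\le1$,

$$
c\|\theta-\theta_0\|\le\Big\|\sum_k\bar S_k(\theta)\Big\|\le C\|\theta-\theta_0\|.
$$

If $B$ contains $\theta_0$, it also contains a point of $\mathcal G$ within $1/n$ of $\theta_0$. By (11) and (12), the new center is then within

$$
\delta_t=\min\Big\{2,\ C\sqrt\ell\,\big(\delta_{t-1}^{1+s}q^{-(d+1+2s)/2}+n^{-1/2}\big)\Big\}
$$

of $\theta_0$. We take this as the next radius. Iterating $T$ times gives $\delta_T\le\ell^a(r^{-\alpha}+n^{-1/2})$ for a suitable constant $a$. ∎
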